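# A Short Proof and a Correction of the Competitive Ratio of Biased-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased-UCB is a posted price mechanism for buyers whose valuations decay over time. Mao, Zheng, Wu and Chen state a competitive ratio for it, with no condition on its parameters. In this paper, we show that the statement is false as printed, so it cannot be proved without further hypotheses. We then prove the same ratio under each of three explicit hypotheses, one of which restricts only the seller's tuning. The proof compares the offered price with its lower neighbor and then counts slots.

## 1 Introduction

A seller of data or advertising space often has to learn a price while the item loses value. For this problem, Mao *et al.* [2018] proposed Biased-UCB. Their main result (Theorems 3.2 and 3.3 there) is the competitive ratio $\rho/\eta$, where

$$\rho=(1-\beta r)\Big(1-\frac1{1+\beta r}\Big),\qquad r=\min\Big(\Big\lfloor\frac{\sqrt2-1}{\beta}\Big\rfloor,H+1\Big).$$

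Here $1+\beta$ is the spacing of the $H+1$ candidate prices, and $\eta$ bounds the ratio between buyers' discounting functions. Their analysis first gives all buyers the same discounting function. It then follows the mechanism through time by means of three properties: *accurate start*, *stable optimality* and *quick reaction*.

This route meets three obstacles. First, exploration eventually drives the mechanism away from the optimal price. Second, a long memory can hold it at an obsolete price. Third, the reduction to a common discounting function can lose more than a factor $\eta$.

We do not follow the price path. Instead, we charge each rejection to a sale at the next lower price, and bound the rejections left over by one inequality. Our contributions are as follows.

- First, for a common discounting function that skips no price level, we prove the published ratio for every exploration parameter. We need either a mild bound on the attenuation factor or segments of non-increasing length.
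- Second, for a very large exploration parameter, we prove the published ratio on every instance with a fixed original valuation, including the factor $\eta$. We extend this to random valuations under one condition on the first segment.
- Third, we give counterexamples to the unconditional claims. In particular, no fixed choice of the two parameters achieves the published ratio on all instances.

The original proofs are deferred to a technical report that was not available to us. Our counterexamples concern the statements in the published paper.

## 2 Preliminaries

In this section, we recall the model and the mechanism.

One buyer arrives in each slot $t=1,\dots,T$. Buyer $i$ has valuation $\max\{v_id_i(t),1\}$, where $v_i\in[1,\bar v]$. The functions $d_i$ are non-increasing, take values in $(0,1]$, and satisfy $d_i\le\eta d$, where $d=\min_i d_i$. The seller offers one of the prices $p_k=(1+\beta)^k$, $0\le k\le H=\lfloor\log_{1+\beta}\bar v\rfloor$. The buyer accepts if her valuation is at least the price.

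We write REV for the revenue of Biased-UCB. The benchmark OPT is the expected revenue of the discrete *ex ante* optimal strategy. This strategy knows the $d_i$ and the distribution of the $v_i$, and offers the best candidate price $p_t^*$ in each slot.

We assume $H\ge1$ and $\beta\le\sqrt2-1$, since otherwise there is only one price or $\rho=0$. Maximizing $(1-x)x/(1+x)$ gives

$$\rho\le3-2\sqrt2<1/5.8.$$

**The mechanism.** Biased-UCB has an exploration parameter $c\ge0$ and an attenuation factor $\gamma\in(0,1]$. It opens with a *sweep*, offering $p_0,\dots,p_H$ in order. A sale counts as a *success* for the offered price and all lower prices. A rejection counts as a *failure* for the offered price and all higher prices. Both are called *trials*.

At slot $t$, a trial from slot $s<t$ has weight $\gamma^{t-s}$. Let $n_k$ be the number of trials of $p_k$, and let $q_k$ be the weighted fraction of successes among them. After the sweep, the mechanism offers a price of largest *index*

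$$w_k=p_kq_k+b_k,\qquad b_k=\sqrt{c\ln(t-1)/n_k},$$

with ties broken arbitrarily.

**Basic facts.** Let $A_k$ and $R_k$ count the sales and rejections so far at exactly $p_k$, with partial sums $A_{\ge k}$ and $R_{\le k}$. Since $n_k=A_{\ge k}+R_{\le k}$,

$$z_k:=R_k-A_{k-1}=n_k-n_{k-1}.\tag{1}$$

Put $\pi_0=1$ and $\pi_k=p_k-p_{k-1}$. For every $h$, at all times,

$$p_hA_{\ge h}+\sum_{k>h}\pi_kA_{\ge k}=\sum_{k\ge h}p_kA_k\le\mathrm{REV}.\tag{2}$$

The newest trial of a price carries at least a fraction $1-\gamma$ of that price's total weight. Hence

$$\text{a failure multiplies }q_k\text{, and a success multiplies }1-q_k\text{, by at most }\gamma.\tag{3}$$

## 3 Theoretical Analysis of Biased-UCB

In this section, we first develop the charging argument. We then apply it to fixed original valuations, and finally to random ones.

### 3.1 Charging Rejections to Sales

We first show that the mechanism does not underprice.

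**Lemma 3.1.** *After the sweep, if no price at most $p_h$ has been rejected, then the offered price and its index are both at least $p_h$.*

*Proof.* For $i\le h$ we have $q_i=1$ and $n_i\ge n_h$. Thus $w_h\ge p_h$, and $w_i<w_h$ for $i<h$. □

The next lemma limits how far the rejections of a price can exceed the sales just below it.

**Lemma 3.2.** *Suppose $p_k$ is offered after the sweep while $z=z_k\ge1$. Then $c<6\bar v^2T^3$. If the valuations so far are non-increasing, then also*

$$z\,w_k\le2\pi_kA_{\ge k}\min\{1,\,2\gamma^{z/2}\}.$$

*Proof.* If $c\ge6\bar v^2T^3$, then (1) gives $b_{k-1}-b_k\ge\sqrt{c\ln2}/(2T^{3/2})>\bar v$. This contradicts $w_k\ge w_{k-1}$.

For the second claim, let $m$ be the total weight of the trials of $p_k$. Let $\sigma$ be the weight of its successes, and $g$ the weight of the $R_k$ rejections of $p_k$ itself. Put $x=\min\{g/m,\ z/n_k\}\in(0,1)$.

Passing from $p_k$ to $p_{k-1}$ keeps every success and removes failures of weight $g$, so $q_{k-1}\ge q_k/(1-x)$. By (1), $b_{k-1}\ge b_k/\sqrt{1-x}$. Therefore

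$$(1-x/2)\,w_k\ \ge\ \sqrt{1-x}\;w_{k-1}\ \ge\ p_{k-1}q_k+b_k\ =\ w_k-\pi_kq_k,$$

which rearranges to

$$z\,w_k\le2\pi_k\max\{z\sigma/g,\ n_kq_k\}.$$

It remains to bound these two terms. Write $A=A_{\ge k}$ and $y=R_{\le k}\ge R_k\ge z$. Both terms vanish if $A=0$. Otherwise, rescale the weights so that the last success has weight 1, which gives $\sigma\le A$.

Since valuations do not increase, all failures follow that success. So any $i$ failures weigh at least $\gamma^{-1}+\dots+\gamma^{-i}\ge i\gamma^{-i/2}$. Hence

$$z\sigma/g\le A\gamma^{z/2},\qquad yq_k\le A\gamma^{z/2},\qquad q_k\le A/(A+y).$$

Also $q_k\le\gamma^y\le\gamma^{z/2}$ by (3). Thus $n_kq_k=(A+y)q_k\le A\min\{1,2\gamma^{z/2}\}$. □

Call a rejection of $p_k$ *excess* if $z_k\ge1$ just before it, and no earlier rejection of $p_k$ had this value of $z_k$. The first rejection of $p_k$ has $z_k\le0$, and $z_k$ rises by at most one from each rejection to the next. So the excess rejections of $p_k$ have $z_k=1,2,\dots$ in order. If $X_k$ counts them, then at all times

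$$R_k\le A_{k-1}+1+X_k.$$

A *floor* is a non-increasing sequence of candidate prices $\theta_t$, each at most the valuation in slot $t$. Let $\tau_h$ be the number of slots with $\theta_t\ge p_h$.

**Lemma 3.3.** *For any floor and any $h$, the counts at the end of slot $\tau_h$ satisfy*

$$\max\{\tau_h-H,0\}\le2A_{\ge h}+\sum_{k>h}X_k.\tag{4}$$

*Consequently,*

$$\sum_{t>H}\theta_t\le2\,\mathrm{REV}+\sum_{t\text{ excess}}\theta_t.\tag{5}$$

*Proof.* For (4), assume $\tau_h>H$. Up to slot $\tau_h$, only prices above $p_h$ are rejected. By Lemma 3.1, the only offers below $p_h$ are the first $h$ of the sweep. Hence

$$\tau_h=h+A_{\ge h}+\sum_{k>h}R_k\le H+2A_{\ge h}+\sum_{k>h}X_k.$$

For (5), multiply (4) by $\pi_h$ and sum over $h$. Then use $\sum_{h:\,t\le\tau_h}\pi_h=\theta_t$, and apply (2) with $h=0$ to the final counts. □

### 3.2 A Simple Case: Fixed Original Valuations

Let all $v_i$ equal $v^*$, and let $\theta_t$ be the largest candidate price at most $\max\{v^*d(t),1\}$. The *segments* are the nonempty sets $S_h=\{t:\theta_t=p_h\}$, and $S_e$ denotes the first one. As in [Mao *et al.*, 2018], every segment has at least $2(H+1)$ slots.

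We call the segments *consecutive* if no price level between two segments is skipped. This is implicit in the original theorem, which counts $e+1$ segments.

**Theorem 3.4.** *Biased-UCB satisfies $\mathrm{REV}\ge\mathrm{OPT}/(5.8\eta)\ge(\rho/\eta)\,\mathrm{OPT}$ in each of the following cases.*

- *(a) $c\ge6\bar v^2T^3$, with any $\gamma$ and any discounting functions.*
- *(b) $\eta=1$, the segments are consecutive, and $\gamma^{H+1}\le1/25$, with any $c$.*
- *(c) $\eta=1$, and the segments are consecutive with lengths non-increasing in time, with any $c$ and $\gamma$.*

The parameters of the original experiments ($\beta=0.2$, $\gamma=0.9$, $\bar v=300$) satisfy the inequality in (b). Case (c) includes segments of equal length.

*Proof.* (a) By Lemma 3.2 there are no excess rejections. Since $|S_e|\ge2H$, inequality (5) gives $\sum_t\theta_t\le4\,\mathrm{REV}$. The valuation in slot $t$ is at most $\eta(1+\beta)\theta_t$, and $4(1+\beta)<5.8$.

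(b) Here the valuations are non-increasing and $\mathrm{OPT}=\sum_t\theta_t$. Suppose $p_k$ has an excess rejection. By Lemmas 3.1 and 3.2, $A_{\ge k}>0$, so $k\le e$. As the segments are consecutive, $S_{k-1}$ is a segment other than $S_e$.

The first $H$ excess rejections of $p_k$ contribute at most $Hp_{k-1}\le\frac12|S_{k-1}|p_{k-1}$ to (5). Over all $k$, these contributions and the omitted terms $\sum_{t\le H}\theta_t=Hp_e$ total at most $\mathrm{OPT}/2$.

The $z$-th excess rejection of $p_k$ contributes $\theta_t\le w_k\le4\pi_kA_{\ge k}\gamma^{z/2}/z$. Grouping the values $z>H$ into blocks of $H+1$ gives

$$\sum_{z>H}\frac{\gamma^{z/2}}z\le\sum_{i\ge1}\frac{5^{-i}}i=\ln\frac54.$$

By (2) and (5), $\mathrm{OPT}/2\le(2+4\ln\frac54)\,\mathrm{REV}\le2.9\,\mathrm{REV}$.

(c) Up to slot $\tau_h$, Lemmas 3.1 and 3.2 give $p_hX_k\le2\pi_kA_{\ge k}$. Substituting into (4) and using (2), we obtain

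$$2\,\mathrm{REV}\ge p_h(\tau_h-H)\qquad\text{for every }h.\tag{6}$$

So, up to the sweep, the mechanism earns half as much as any fixed price. What remains is to compare fixed prices with OPT.

Put $s=1+\beta$, $\mu=s/\beta$ and $j=\lfloor\mu\rfloor\ge3$. Let $E(i)$ be the last slot of the $i$-th of the $N$ segments, with $E(0)=0$ and $E(i)=T$ for $i\ge N$. Its linear interpolation is concave. The weights $\beta s^{-i}$, $i\ge1$, form a distribution with mean $\mu$. Summation by parts and Jensen's inequality give

$$\mathrm{OPT}=p_e\sum_{i\ge1}\beta s^{-i}E(i)\le p_eE(\mu)\le p_eE(j)\,\mu/j.$$

Apply (6) at the end of segment $i=\min\{j,N\}$, where $E(j)=E(i)\ge2iH$. This yields

$$\frac{2\,\mathrm{REV}}{\mathrm{OPT}}\ge\frac j\mu\Big(1-\frac1{2i}\Big)s^{1-i}.$$

The right side is log-concave in $i$, so it suffices to check $i=1$ and $i=j$. At $i=1$ it is at least $3/8>2/5.8$. At $i=j$ it equals $(j-\frac12)\beta(1+\beta)^{-j}$, which increases in $\beta$ on the relevant range $1/j<\beta\le1/(j-1)$. With $x=1/j\le1/3$, it is therefore at least

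$$(1-x/2)(1+x)^{-1/x}\ge\exp(-1-x^2/2)\ge\exp(-19/18)>2/5.8.$$

Here we used $\ln(1-x/2)\ge-x/2-x^2/6$ and $\ln(1+x)\le x-x^2/2+x^3/3$. □

The three properties were not needed above. For completeness, we show that they all hold under a suitable tuning.

**Theorem 3.5.** *Let $\eta=1$ and $\gamma(1+\beta)+\sqrt{c\ln T}<1$. Then Biased-UCB offers $p_e$ at slot $H+2$, and from then on repeats its price after a sale and descends one level after a rejection. Thus it keeps each optimal price once found, reacts in one slot per price level, and earns at least $\mathrm{OPT}/2$.*

*Proof.* Let $K$ be the largest level such that no price at most $p_K$ has been rejected. We maintain the invariant $q_k\le\gamma^{k-K}$ for $k\ge K$. It holds after the sweep, when $K=e$ and $q_k=0$ for $k>e$.

For $k>K$, the invariant gives $w_k\le\gamma(1+\beta)p_K+\sqrt{c\ln T}<p_K$. So $p_K$ is offered, by Lemma 3.1. A sale preserves the invariant. A rejection lowers $K$ by one and preserves it by (3). Each segment therefore loses at most $H$ slots. □

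### 3.3 General Case: Random Original Valuations

Now let the $v_i$ be i.i.d. in $[\underline v,\bar v]$, with $\bar v/\underline v\le d(t)/d(t+\delta)$. The original assumption is the case $\underline v=1$. Segments are now defined by $S_h=\{t:p_t^*=p_h\}$. With $\lambda=2\delta(e+1)/T$, the published ratio is

$$\frac1\eta(1-\beta r-\lambda)\Big(1-\frac1{1+\beta r}\Big),$$

which is at most $(1-\lambda)\rho/\eta$.

**Theorem 3.6.** *Let $c\ge6\bar v^2T^3$, and let $S_e$ be an initial interval of at least $\max\{2(H+1),\,T/(e+1)\}$ slots. Then $\mathrm{REV}\ge(1-\lambda)\,\mathrm{OPT}/(5.8\eta)$ for every realization. In particular, the published ratio holds.*

*Proof.* Assume $\lambda<1$, so that $H+\delta\le\frac{1+\lambda}2|S_e|$. Let $\theta_t$ be the largest candidate price at most $\max\{\underline v\,d(t),1\}$. An optimal price never exceeds the largest possible valuation, so $p^*_{t+\delta}\le\eta(1+\beta)\theta_t$. There are no excess rejections, and (5) gives

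$$2\eta(1+\beta)\,\mathrm{REV}\ge\sum_{t>H+\delta}p_t^*\ge\frac{1-\lambda}2\sum_tp_t^*\ge\frac{1-\lambda}2\,\mathrm{OPT}.\qquad\square$$

## 4 Counterexamples

In this section, we show that the published claims need additional hypotheses. Every segment below has at least $2(H+1)$ slots.

**Stable optimality fails for every $c>0$.** Let all valuations equal $p_e$, with $e<H$. After the sweep, $n_e=1$ and $q_k=0$ for $k>e$, so $p_e$ is offered. If it were offered forever, $w_e$ would tend to $p_e$, while $w_{e+1}=\sqrt{c\ln(t-1)}$ would tend to infinity. So the mechanism leaves $p_e$ when $T$ is large.

**The ratio fails for $\gamma=1$ and every fixed $c$, even with $\eta=1$.** Take $\beta=0.2$, so $\rho=6/35$, and take $v^*=\bar v=p_H$. Let the valuation equal $p_h$ on $S_h$. Let $S_H$ end at slot $L$, and let $S_h$ end at slot $\lfloor0.9Lp_H/p_h\rfloor$ for $h<H$.

By Lemma 3.1, $p_H$ is sold $L-H$ times in $S_H$. At any later slot $t\in S_h$,

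$$w_H\ge p_H(L-H)/t\ge p_h(1-H/L)/0.9.$$

Every affordable price has index at most $p_h+\sqrt{c\ln T/(L-H)}$. For fixed $H$ and large $L$, nothing is sold after $S_H$, so $\mathrm{REV}\le Lp_H$. But each $S_h$ with $h\le H-2$ adds $(0.15-o(1))Lp_H$ to OPT, so the ratio is $O(1/H)$. By continuity, the same instance works for $\gamma$ sufficiently close to 1.

**The ratio fails for every fixed $\gamma<1$ and $c$, with $\eta<1.5$.** Take $H$ large, $\beta=0.4/H$, $T=2(H+1)$, $M=\lceil H^{3/4}\rceil$ and $v^*=\bar v=p_H<1.5$. The last $M$ buyers of the sweep have $d_i\equiv1$. All others have $d_i\equiv1/p_H$, and hence valuation 1. There is one segment, and $\rho\to6/35$.

After the sweep, $n_0=M+1$ and $n_k=M+k$ for $1\le k\le H-M$. For these $k$, (3) gives $q_k\ge1-\gamma^M$. Until $p_k$ or $p_{k-1}$ has another trial,

$$w_k-w_{k-1}\ge\beta-1.5\gamma^M-\frac{\sqrt{c\ln T}}{2M^{3/2}}>0.$$

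A rejection is not a trial for any lower price. By induction, the next $H-M$ offers are therefore at least $p_{H-M},\dots,p_1$ respectively, and all are rejected. Thus $\mathrm{REV}\le1.5(2M+2)=o(T)$, whereas $\mathrm{OPT}\ge T$. So the condition $\eta=1$ cannot be dropped from (b) or (c).

**The general-case ratio fails for all $c$ and $\gamma$.** Take $H$ large, $\beta=0.2$, $\bar v=p_H$, $\delta=2(H+1)$ and $T=10\delta(H+1)$. All buyers share $d(t)=p_H^{-\lfloor(t-1)/\delta\rfloor}$. Let $v_i=p_H$ with probability $\varepsilon=p_H^{-1/2}$, and $v_i=1$ otherwise. Then $e=H$, the published ratio is $4/35$, and $\mathrm{OPT}\ge\delta\sqrt{p_H}$.

The sweep earns at most $1+6\sqrt{p_H}$ in expectation. Afterwards, Lemmas 3.1 and 3.2 exclude every price above $p_1$ as long as all past valuations equal 1. Each later slot thus earns at most $p_1+T\varepsilon(1+\varepsilon p_H)=O(T)$ in expectation. The true ratio is $O(1/H)$, so the condition on $S_e$ cannot be dropped from Theorem 3.6.

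## 5 Related Works

The closest work is [Mao *et al.*, 2018], and we know of no other analysis of Biased-UCB. The model, the segments, the use of the lowest discounting function and the accurate start property are theirs. The behavior in Theorem 3.5 is that of their *DescendUponRejection* strategy.

Kleinberg and Leighton [2003] applied bandit algorithms to posted prices. Bounding an arm's count by examining its index when it is played is standard in UCB analysis [Auer *et al.*, 2002]. We compare with the neighboring arm rather than the optimal one. Garivier and Moulines [2011] analyzed UCB with discounted averages. Our second counterexample is a version of the familiar equal-revenue instance, on which every fixed price loses a logarithmic factor (see [Goldberg *et al.*, 2001]).

Romano *et al.* [2021] considered discounted valuations for a single item, and Paes Leme *et al.* [2021] considered a drifting valuation. Both study different mechanisms.

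## 6 Conclusion

In this paper, we have derived the published competitive ratio of Biased-UCB from one comparison of adjacent prices and one count of slots, under explicit hypotheses. We have also shown that the unconditional statement is false. For distinct discounting functions or random valuations, our guarantee needs a very large $c$. We leave open whether a moderate $c$ suffices there when the segments are longer.
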